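# Optimal Growing Sets for Distributed Optimization with Trust under Unbounded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization with stochastic trust observations, growing constraint sets protect agents from unbounded malicious inputs. The price is a delay before the sets reach the optimal point. We ask whether such sets can be avoided, and how fast they can grow. We prove that every algorithm whose estimates have bounded $r$-th moments under attack is confined to an explicit growing ball. Its radius is given by a minimum cut, in which the capacity of a link is the growth rate of an optimal bet on that link's trust observations. We then give an algorithm that attains this growth at all agents simultaneously, on every strongly connected network of legitimate agents and against any number of malicious ones. Agents bet on their neighbors, spend the winnings on random linear packets, and read their radius from the rank of the packets they hold. They need to know neither the topology nor the trust distributions. As a consequence, the optimal time to reach a solution at distance $R$ is asymptotic to $r\log R$ divided by a maximum flow. Convergence in all moments requires a superlogarithmic delay, and any superlogarithmic delay suffices.

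## 1 Introduction

We consider agents that minimize a sum of strongly convex functions over a directed graph, while an unknown set of agents, possibly a majority, sends arbitrary messages. Each transmission comes with a noisy observation of its sender's trustworthiness [2], [3]. These observations expose the attackers eventually, but an attacker can be trusted with positive probability at any given time. On an unbounded domain, one large message at such a moment can make the expected error arbitrarily large.

Dayı, Akgün, Gil, Yemini and Nedić [1] address this in their Resilient Projected Push-Pull (RP3) algorithm by projecting onto balls of prescribed, growing radius. A ball of radius $\exp(\theta k)$ reaches the optimal point $x^*$ after $\ln\|x^*\|/\theta$ rounds. Their guarantee of convergence in the $r$-th mean requires

$$r\theta<2\min\{E_{\mathcal L}^2,E_{\mathcal M}^2\},\tag{1}$$

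where $1/2+E_{\mathcal L}$ and $1/2+E_{\mathcal M}$ are the mean trust values of legitimate and malicious transmissions. Their geometric rate needs a stricter condition, which also involves the contraction factor of the optimizer. For agents that do not know these quantities, they propose subexponential radii.

These are sufficient conditions for one algorithm, so they do not say whether the delay belongs to the method or to the problem. We show that it belongs to the problem, and we compute it. Let $R_S$ be the scale of the cost functions held by a set $S$ of legitimate agents. Let $c(S)$ be the rate, in bits per round, at which $S$ gains evidence that its legitimate in-neighbors outside $S$ are legitimate. Both are defined in Section 3. The optimal radius for agent $i$ is

$$B_i(k)=\min_{S\ni i}\;R_S\,2^{k\,c(S)/r}.$$

Our contributions are the following.

1. **Growing sets are necessary.** Every algorithm with bounded $r$-th moments under attack keeps agent $i$ within radius $2^{o(k)}B_i(k)$, with high probability. This holds even with unlimited computation and communication (Theorem 4).
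2. **The bound is attained.** We give a local rule whose radius is at least $B_i((1-o(1))k)$. The $r$-th moment of the largest estimate ever produced is at most $3R^r$, where $R$ is the scale of the legitimate costs. Once the radius covers $x^*$, the error decays geometrically in the $r$-th mean (Theorems 2 and 3).
3. **The delay is determined.** It is given to first order by a maximum flow (Corollary 1). We also determine the price of convergence in all moments at once (Theorem 5).

The optimal growth exponent is at least the bound on $\theta$ in (1) multiplied by the edge connectivity of the legitimate network. It depends neither on the malicious trust distributions nor on the speed of the optimizer.

## 2 Related Works

Stochastic trust observations were used for consensus in [3] and for optimization in [4]. They were extended to dynamic attacks in [5]. In these works all values, including malicious ones, lie in a known bounded set. The protocol in [6] learns trust over directed graphs, and [8] obtains the exact average asymptotically. The closest work is [1], which introduced growing sets into this model. To our knowledge, (1) is the best available condition on their growth, and no lower bound valid for all algorithms was known.

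Expanding truncations are classical in stochastic approximation [11]. Clipping is common in Byzantine-robust learning, where the adversary's share of the network is limited [9]. Gradient tracking with trust-based edge dropout is studied in [10]. Our lower bound lets malicious agents imitate legitimate ones, as in the impossibility result of [12], and combines this with a change of measure.

Our algorithm borrows from two other areas. The first is betting: log-optimal growth is due to Kelly [13], mixture wealth to Cover [14], and the short comparison between them to Blum and Kalai [15]. The duality between bets and distributions with a constrained mean appears in [16]; see also [17]. The second is network coding, which attains cut bounds at all receivers at once [18], [19] and can compute edge connectivities from ranks [21]. Our rank estimate combines Haeupler's dual-vector technique [20] with a sum over cuts as in [18].

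Flows have long served as trust metrics [22], and double counting of evidence in cyclic trust networks is a recognized difficulty [23]. Here coding prevents the double counting. The packets carry no data, and their rank serves as a certificate that an attacker cannot inflate cheaply. The restart mechanism is a version of distributed reset [24].

## 3 Problem Formulation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection, $\log$ for the base-two logarithm, and $\log^+=\max\{\log,0\}$. A *packet* is a finitely supported sequence over $\mathbb F_2$. The space $H_m$ consists of the packets supported on the first $m$ coordinates.

### 3.2 Problem Setup

There are $n\ge2$ agents on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. A link $e=(j,i)$, with $j\ne i$, lets $j$ send to $i$. The agents split into a nonempty legitimate set $\mathcal L$ and a malicious set $\mathcal M$, both unknown. The legitimate agents seek

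$$x^*=\arg\min_{x\in\mathcal X}f(x),\qquad f=\frac1{|\mathcal L|}\sum_{i\in\mathcal L}f_i .$$

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and contains the common starting point $0$. Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Define the *scales*

$$R_i=1+\|\nabla f_i(0)\|/\mu,\qquad R_S=\max_{j\in S}R_j,\qquad R=R_{\mathcal L}.$$

Strong convexity and optimality give $\mu\|x^*\|^2\le-\langle\nabla f(0),x^*\rangle$, so $\|x^*\|\le R$. Agent $i$ knows $R_i$ but has no bound on $R$.

### 3.3 Trust Observations

In round $k=0,1,\dots$, each legitimate agent sends messages. It then receives a message and an observation $\alpha_e[k]\in[0,1]$ on each incoming link $e$, and computes its state for time $k+1$. We call such a link legitimate or malicious according to its sender.

**Assumption 2.** The observations are independent over links and rounds, with a fixed law on each link. For a known threshold $q\in(0,1)$, the mean is greater than $q$ on legitimate links and less than $q$ on malicious links.

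The threshold in [1] is $q=1/2$. A designer who knows a better bound on the malicious means can use a smaller $q$. We normalize the observations as

$$Y_e[k]=\alpha_e[k]/q-1\in[-1,\,1/q-1],$$

and write $P_e$ for the law of $Y_e$.

**Assumption 3.** The subgraph induced by $\mathcal L$ is strongly connected.

Assumptions 1 and 2 hold throughout, and Assumption 3 is used only where stated. Malicious agents need not be observed by anyone.

An *algorithm* specifies each agent's messages and estimate $x_i[k]$ as measurable functions of its cost function, its history and its private randomness. An *attack* is a randomized rule for the malicious messages. It may use all cost functions, and all observations and random choices up to and including the current round.

A *configuration* consists of $\mathcal G$, $\mathcal L$ and the laws $P_e$. The positive constants $C$ and $\gamma$ may change from line to line. They may depend on the configuration, on $q,r,\mu,L$, on the algorithm and on a tolerance $\delta$. Unless stated otherwise, **they do not depend on the cost functions or on the attack**. Events indexed by $k$ are *exponentially unlikely* if their probabilities are at most $C2^{-\gamma k}$. It suffices to check such a bound for $k\ge C$.

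### 3.4 Problem Definition

Fix $r\ge1$.

**Definition 1 (Stability).** An algorithm is *$r$-stable* if for every configuration on $\mathcal G$ there is a constant $K$ such that

$$\mathbb E\|x_i[k]\|^r\le KR^r$$

for all $i\in\mathcal L$, all $k$, all cost functions and all attacks.

Stability is required even when the malicious agents disconnect the legitimate ones. Section 6.2 treats a weaker requirement.

**Problem 1.** Determine how fast the estimates of an $r$-stable algorithm can grow.

**Problem 2.** Find an $r$-stable algorithm that reaches $x^*$ as early as possible and then converges geometrically in the $r$-th mean.

The answers involve the following quantities.

**Definition 2 (Capacity and Critical Radius).** The *capacity* of a legitimate link is

$$c_e=\max_{u\in[0,1]}\mathbb E\log(1+uY_e).$$

For $S\subseteq\mathcal L$, let $\partial S$ be the set of links from $\mathcal L\setminus S$ to $S$, and let $c(S)=\sum_{e\in\partial S}c_e$. The *critical radius* of agent $i$ is

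$$B_i(t)=\min_{S:\ i\in S\subseteq\mathcal L}R_S\,2^{t\,c(S)/r},\qquad t\ge0.\tag{2}$$

Taking $S=\mathcal L$ shows that $B_i(t)\le R$. Lemma 2 shows that $c_e>0$. Under Assumption 3, the minimum $c_{\min}$ of $c(S)$ over nonempty $S\subsetneq\mathcal L$ is therefore positive. The inequality $B_i(t)\ge\|x^*\|$ then holds exactly when $t$ is at least the *critical time*

$$T_i^*=\max_{S:\ i\in S\subsetneq\mathcal L}\frac{r\log^+(\|x^*\|/R_S)}{c(S)}.\tag{3}$$

If $|\mathcal L|=1$, we set $T_i^*=0$ and $c_{\min}=1$.

## 4 The Coded Trust Radius Algorithm

### 4.1 Background

Our optimizer is Projected Push-Pull [7] with uniform weights. Let $\mathcal I_i$ and $\mathcal O_i$ be sets of in- and out-neighbors of $i$, each enlarged by $i$ itself. Put $y_{j\to i}=y_j/|\mathcal O_j|$ if $i\in\mathcal O_j$, and $y_{j\to i}=0$ otherwise. Starting from $v_i=z_i=0$ and $y_i=\nabla f_i(0)$, the updates are

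$$\begin{aligned}
v_i[k+1]&=\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}z_j[k],\\
y_i[k+1]&=\sum_{j\in\mathcal I_i}y_{j\to i}[k]+\nabla f_i(v_i[k+1])-\nabla f_i(v_i[k]),\\
z_i[k+1]&=(1-\lambda)v_i[k+1]+\lambda\,\Pi_{\mathcal X}\big(v_i[k+1]-\eta y_i[k+1]\big).
\end{aligned}\tag{4}$$

**Theorem 1 ([7], Proposition 1 and Theorem 1).** Run (4) on a strongly connected graph with no malicious agents. Let $0<\eta<1/(nL)$, and let $\lambda>0$ be below a threshold that depends only on the graph, $\eta$ and $\mu$. Then the vector of optimality, consensus and tracking errors satisfies $\mathbf e[t+1]\le M\mathbf e[t]$ for $t\ge1$. The nonnegative matrix $M$ has spectral radius less than one and depends on the costs only through $\mu$ and $L$.

The optimality error is a weighted norm of the differences $v_i-x^*$, with weights bounded away from zero. After one step, all three errors are at most $CR$. Hence there is a $\sigma<1$, independent of the costs, such that

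$$\|v_i[t]-x^*\|\le C\sigma^tR\qquad(t\ge0).\tag{5}$$

There are finitely many graphs on at most $n$ vertices. We fix step sizes, depending only on $n,\mu,L$, that work for all of them. We use no property of the optimizer other than (5).

### 4.2 Algorithm

The algorithm has three parts. Throughout, a missing or malformed message is read as zero.

#### 4.2.1 Earning credit on a link

The receiver of link $e$ computes its *wealth* and its *credit*:

$$W_e[k]=\int_0^1\prod_{t<k}(1+uY_e[t])\,du,\qquad
N_e[k]=\Big\lfloor\max_{t\le k}\log^+\frac{W_e[t]}{n^2(t+1)^2}\Big\rfloor .\tag{6}$$

The integrand is a polynomial in $u$, so one update takes $O(k)$ operations. Since $W_e[k+1]\le W_e[k]/q$, the increment $\Delta_e[k]=N_e[k+1]-N_e[k]$ lies between $0$ and $\nu=\lceil\log(1/q)\rceil$. For $q=1/2$ we have $\nu=1$.

#### 4.2.2 Turning credit into a radius

Let $m_i=\lceil r\log R_i\rceil$, and write $m_S=\max_{j\in S}m_j$ and $m=m_{\mathcal L}$. Agent $i$ keeps a linear space $U_i[k]$ of packets, starting from $U_i[0]=H_{m_i}$. It also keeps an estimate $\ell_i[k]$ of $m$, defined below, whose only role is to keep packets short.

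In round $k$, agent $j$ sends $\nu$ packets on each outgoing link. They are all drawn independently and uniformly from $U_j[k]\cap H_{\ell_j[k]}$. The receiver of link $e$ *accepts* the first $\Delta_e[k]$ of them. The space $U_i[k+1]$ is the span of $U_i[k]$ and the packets that $i$ accepts. The radius and the estimate of agent $i$ are

$$\varrho_i[k]=2^{\dim U_i[k]/r},\qquad
x_i[k]=\Pi_{\mathcal X\cap\{x:\|x\|\le\varrho_i[k]\}}\big(v_i[k]\big).\tag{7}$$

Credits on disjoint routes add up, because they tend to buy independent packets. A malicious packet adds at most one dimension, however many routes and cycles it travels through.

#### 4.2.3 Restarting the optimizer

Agent $i$ trusts the in-neighbors

$$\mathcal I_i[k]=\{i\}\cup\Big\{j:(j,i)\in\mathcal E,\ \sum_{t<k}Y_{(j,i)}[t]>0\Big\}.$$

It keeps hop counts $h_{il}\in\{0,\dots,n\}$, with $h_{ii}=0$ at all times. For $l\ne i$, it sets $h_{il}[0]=n$ and

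$$h_{il}[k+1]=\min\Big\{n,\ 1+\min_{j\in\mathcal I_i[k]}h_{jl}[k]\Big\}.$$

It trusts the out-neighbors $\mathcal O_i[k]=\{i\}\cup\{l:(i,l)\in\mathcal E,\ h_{il}[k]<n\}$.

The agent also keeps a time stamp, with $\tau_i[0]=0$. If either trusted set changes between times $k$ and $k+1$, it sets $\tau_i[k+1]=k+1$. Otherwise it sets

$$\tau_i[k+1]=\min\Big\{k,\ \max_{j\in\mathcal I_i[k]}\tau_j[k]\Big\}.$$

The initial state of the optimizer is $(v_i,y_i,z_i,\ell_i)=(0,\nabla f_i(0),0,m_i)$.

**Algorithm 1: Coded Trust Radius (CTR), round $k$ at agent $i$.**

1. Send $z_i$, $y_{i\to l}$, $\ell_i$, $\tau_i$, the hop counts and $\nu$ packets to each out-neighbor $l$.
2. Receive messages and observations. Update the credits (6) and the space $U_i$.
3. Update the hop counts, the trusted sets and the time stamp.
4. If $k+1\le\tau_i[k+1]+n$, set $(v_i,y_i,z_i,\ell_i)[k+1]$ to the initial state. Otherwise apply (4) with the trusted sets of time $k$, and set $\ell_i[k+1]=\max_{j\in\mathcal I_i[k]}\ell_j[k]$.
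5. Output $x_i[k+1]$ according to (7).

Credits and packet spaces are never reset. Only the estimates $x_i$ are protected by the radius. The internal variables in (4) may be corrupted, and are discarded at the next restart.

## 5 Analysis

We first show that the optimizer eventually makes a clean start. We then estimate the credits, and use them to bound the radius from both sides.

### 5.1 Preliminary Results: The Last Restart

Let $T$ be the first time from which every set $\mathcal I_i[k]$, $i\in\mathcal L$, consists exactly of $i$ and its legitimate in-neighbors. This time depends only on the trust observations. Hoeffding's inequality and a union bound give $\Pr(T>k)\le C2^{-\gamma k}$.

**Lemma 1.** Let Assumption 3 hold. For every attack, every $i\in\mathcal L$ and every $k\ge T+3n$,

$$\ell_i[k]=m,\qquad\|v_i[k]-x^*\|\le C\sigma^{k-T-2n}R.$$

*Proof.* From time $T$ on, legitimate agents use only legitimate hop counts. For malicious $l$, induction gives $\min_{i\in\mathcal L}h_{il}[T+t]\ge\min\{t,n\}$. For legitimate $l$, induction along a shortest legitimate path gives $h_{il}[T+t]\le n-1$ for $t\ge n-1$. Thus all trusted sets are correct from time $T+n$ on.

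Let $\tau^*\le T+n$ be the last time at which a trusted set of a legitimate agent takes a new value, with $\tau^*=0$ if there is none. From $\tau^*$ on, the sets are constant and hence correct. At time $\tau^*$, all legitimate stamps are at most $\tau^*$, and one of them equals $\tau^*$. Afterwards, the stamps follow maximum consensus on the legitimate graph. They all equal $\tau^*$ from time $\tau^*+n-1$ on.

Every legitimate agent therefore holds its initial state at time $\tau^*+n\le T+2n$, and never resets again. From that time, (5) applies. After $n$ more rounds, maximum consensus gives $\ell_i=m$. ∎

In particular, from time $T+3n$ on, legitimate packets have at most $\lceil r\log R\rceil$ bits.

### 5.2 Bounding the Credits

We begin with the standard optimality condition for a log-optimal bet.

**Lemma 2.** On a legitimate link, $0<c_e\le\nu$, and the maximum defining $c_e$ is attained at some $u_e$. The variable $Z_e=1+u_eY_e$ is positive almost surely, and

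$$\mathbb E\,\frac{1+uY_e}{Z_e}\le1\qquad\text{for all }u\in[0,1].\tag{8}$$

*Proof.* The function $u\mapsto\mathbb E\ln(1+uY_e)$ is upper semicontinuous and at most $\ln(1/q)$. It vanishes at $0$, where its right derivative is $\mathbb EY_e>0$. So it attains a positive maximum, which forces $Z_e>0$ almost surely.

Put $V=(1+uY_e)/Z_e\ge0$. For $0<s\le1/2$, comparing $u_e$ with $(1-s)u_e+su$ gives

$$\mathbb E\big[s^{-1}\ln(1+s(V-1))\big]\le0.$$

The integrand is at least $-2\ln2$, and it increases to $V-1$ as $s\downarrow0$. Monotone convergence gives (8). ∎

Write $\Sigma_e[t]=\sum_{s<t}\log(1+u_eY_e[s])$.

**Lemma 3 (Legitimate Links).** For a legitimate link and any $\delta>0$, the events

$$\max_{t\le k}|\Sigma_e[t]-tc_e|>\delta k\qquad\text{and}\qquad\max_{t\le k}|N_e[t]-tc_e|>\delta k$$

are exponentially unlikely.

*Proof.* We have $Z_e\le1/q$, and $\mathbb E[1/Z_e]\le1$ by (8). Thus $\log Z_e$ has a finite moment generating function near zero. Chernoff's bound and a union bound over $t$ prove the first claim.

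By (8), independence and Fubini's theorem, $\mathbb E\big[W_e[t]2^{-\Sigma_e[t]}\big]\le1$. Hence

$$\Pr\big(\log W_e[t]>\Sigma_e[t]+\delta k/4\big)\le2^{-\delta k/4}.$$

For the other direction, let $s=1/(t+1)$. The interval $\{(1-s)u_e+sw:w\in[0,1]\}$ has length $s$, and on it $1+uY_e\ge(1-s)Z_e$. Therefore

$$W_e[t]\ge s(1-s)^t\,2^{\Sigma_e[t]}\ge\frac{2^{\Sigma_e[t]}}{3(t+1)}.$$

Outside an exponentially unlikely event, we thus have $|\log W_e[t]-tc_e|\le\delta k/2$ for all $t\le k$. Since $c_e>0$, definition (6) then gives

$$tc_e-\delta k/2-2\log(n(k+1))-1\le N_e[t]\le tc_e+\delta k/2 .$$

This proves the second claim. ∎

Let $A$ be the sum of $N_e[\infty]=\sup_kN_e[k]$ over all malicious links. It is the total number of packets that legitimate agents ever accept from malicious ones.

**Lemma 4 (Malicious Links).** There is an $\varepsilon>0$, depending only on the configuration and $q$, such that $\mathbb E\,2^{(1+\varepsilon)A}\le3/2$.

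*Proof.* If there are no malicious links, then $A=0$. Otherwise let $\varepsilon=q^2\min_e|\mathbb EY_e|\in(0,1)$, where the minimum is over malicious links, and let $p=1+\varepsilon$.

For $z\ge-1$, concavity gives $(1+z)^p\le(1+z)(1+\varepsilon z)$. Since $|Y_e|\le1/q$ and $\mathbb EY_e<0$, every $u\in[0,1]$ satisfies

$$\mathbb E(1+uY_e)^p\le1+pu\,\mathbb EY_e+\varepsilon u^2/q^2\le1 .$$

Jensen's inequality and independence give $\mathbb E\,W_e[t]^p\le1$. Bounding the maximum in (6) by a sum, we obtain

$$\mathbb E\,2^{pN_e[\infty]}\le1+\sum_{t\ge1}\frac1{n^2(t+1)^2}\le1+n^{-2}.$$

There are at most $|\mathcal L||\mathcal M|\le n^2/4$ malicious links, and their credits are independent. So $\mathbb E\,2^{pA}\le\exp(1/4)<3/2$. ∎

### 5.3 Stability

**Theorem 2 (Stability).** For every configuration, all cost functions and every attack, CTR satisfies

$$\mathbb E\Big[\sup_{k\ge0}\max_{i\in\mathcal L}\|x_i[k]\|^r\Big]\le3R^r .$$

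*Proof.* By induction on $k$, every legitimate space $U_i[k]$ lies in the span of $H_m$ and the $A$ packets accepted on malicious links. Since $2^m\le2R^r$, we get

$$\dim U_i[k]\le m+A,\qquad\|x_i[k]\|^r\le\varrho_i[k]^r\le2^{A+1}R^r.\tag{9}$$

Lemma 4 completes the proof. ∎

### 5.4 Growth of the Rank

The two results of this subsection hold for arbitrary nonnegative integers $m_j$. We will use this freedom in Section 6.3.

Let $k_0=T+3n$, and suppose that $k\ge k_0$. Fix $i\in\mathcal L$ and an integer $0\le D\le m$. A *chain* is a sequence

$$\mathcal L\supseteq S_{k_0}\supseteq S_{k_0+1}\supseteq\dots\supseteq S_k\ni i\qquad\text{with }m_{S_{k_0}}<D.$$

Let $a_t$ be the sum of $\Delta_e[t]$ over the links from $\mathcal L\setminus S_t$ to $S_{t+1}$. The *cost* of the chain is $m_{S_{k_0}}+\sum_{t=k_0}^{k-1}a_t$. Let $\Gamma$ be the least cost of a chain, with $\Gamma=\infty$ if no chain exists.

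**Lemma 5.** Let Assumption 3 hold. For every attack, conditionally on the whole array $\alpha$ of trust observations,

$$\Pr\big(\dim U_i[k]<D\mid\alpha\big)\le(k+2)^n\,2^{D-\Gamma}\qquad\text{on }\{k_0\le k\}.$$

*Proof.* The conditioning fixes $k_0$ and all the increments $\Delta_e[t]$. It does not affect the agents' private randomness.

Put $V_j[t]=U_j[t]\cap H_m$. These spaces increase with $t$ and contain $H_{m_j}$. By Lemma 1, a legitimate agent $j$ draws its packets from $V_j[t]$ in every round $t\ge k_0$.

For nonzero $\xi\in H_D$, let

$$S_t(\xi)=\{j\in\mathcal L:\xi\perp V_j[t]\},$$

where orthogonality refers to the dot product over $\mathbb F_2$. These sets decrease with $t$. An agent with $m_j\ge D$ belongs to none of them.

If $\dim U_i[k]<D$, then some nonzero $\xi\in H_D$ is orthogonal to $V_i[k]$. For this $\xi$, the sequence $(S_t(\xi))_{k_0\le t\le k}$ is a chain. We take a union bound over chains and over $\xi$.

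Fix a chain $(S_t)$. It can arise only from a vector $\xi$ whose first $m_{S_{k_0}}$ coordinates vanish. There are at most $2^{D-m_{S_{k_0}}}$ such vectors. Fix one, and condition on a history up to time $t$ for which $S_t(\xi)=S_t$.

The packets sent in round $t$ by the agents of $\mathcal L\setminus S_t$ are independent. Each is orthogonal to $\xi$ with probability exactly $1/2$. The agents of $S_{t+1}$ accept $a_t$ of these packets, at positions fixed by $\alpha$. A packet so accepted by agent $l$ lies in $V_l[t+1]$. Hence $S_{t+1}(\xi)=S_{t+1}$ requires all $a_t$ packets to be orthogonal to $\xi$, whatever the malicious agents send. This has probability $2^{-a_t}$.

Multiplying over $t$ and summing over $\xi$, we see that the chain arises with probability at most $2^{D-\Gamma}$. A chain is determined by the number of its sets that contain each agent. So there are at most $(k+2)^n$ chains. ∎

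**Proposition 1.** Let Assumption 3 hold, and let $\delta>0$ and $0\le D\le m$. Suppose that

$$m_S+k\,c(S)\ge D+\delta k\qquad\text{whenever }i\in S\subseteq\mathcal L\text{ and }m_S<D.\tag{10}$$

Then $\Pr(\dim U_i[k]<D)\le C2^{-\gamma k}$, with constants that do not depend on $D$ or on the $m_j$.

*Proof.* Let $\zeta\in(0,1)$. By Lemma 3 and the tail bound on $T$, the following hold outside an exponentially unlikely event determined by $\alpha$:

- $k_0\le\zeta k$;
- $|N_e[t]-tc_e|\le\zeta k$ for all legitimate links $e$ and all $t\le k$.

Assume both, and consider any chain. It takes at most $n$ distinct values, each on an interval of times. If it equals $S'$ on the interval $[a,b]$, then rounds $a,\dots,b-1$ contribute

$$\sum_{e\in\partial S'}\big(N_e[b]-N_e[a]\big)\ge(b-a)\,c(S')-2n^2\zeta k$$

to its cost. The lengths $b-a$ sum to at least $k-k_0-n$.

Let $S$ be a set of the chain with the smallest $c(S)$. Then $m_S\le m_{S_{k_0}}<D$ and $c(S)\le n^2\nu$. The cost of the chain is therefore at least

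$$m_S+k\,c(S)-n^2\nu(\zeta k+n)-2n^3\zeta k .$$

Choose $\zeta$ small in terms of $\delta$, $n$ and $\nu$. Then (10) gives $\Gamma\ge D+\delta k/2$ for large $k$. By Lemma 5, the conditional probability of $\dim U_i[k]<D$ is at most $(k+2)^n2^{-\delta k/2}$. ∎

### 5.5 Finite Time Analysis

**Theorem 3 (Growth and Convergence).** Let Assumption 3 hold, and let $\delta\in(0,1)$. For every $i\in\mathcal L$, all cost functions and every attack, CTR satisfies

$$\Pr\Big(\varrho_i[k]<B_i\big((1-\delta)k\big)\Big)\le C2^{-\gamma k}\qquad(k\ge0),\tag{11}$$

$$\mathbb E\|x_i[k]-x^*\|^r\le CR^r\,2^{-\gamma k}\qquad\big(k\ge(1+\delta)T_i^*\big).\tag{12}$$

Moreover, $x_i[k]\to x^*$ almost surely.

*Proof.* Let $D=\lceil r\log B_i((1-\delta)k)\rceil$. Since $1\le B_i\le R$, we have $0\le D\le m$. If $i\in S$ and $m_S<D$, then $S\ne\mathcal L$, so $c(S)\ge c_{\min}$. Therefore

$$m_S+k\,c(S)\ge r\log R_S+(1-\delta)k\,c(S)+\delta c_{\min}k\ge D-1+\delta c_{\min}k .$$

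For large $k$, condition (10) holds with tolerance $\delta c_{\min}/2$. Proposition 1 gives (11).

Now let $k\ge(1+\delta)T_i^*$, so that $B_i(k/(1+\delta))\ge\|x^*\|$. Let $\mathcal B$ be the event that $\varrho_i[k]<\|x^*\|$ or $T+3n>k/2$. It is exponentially unlikely, by the tail bound on $T$ and by (11) with tolerance $\delta/(1+\delta)$.

Outside $\mathcal B$, the convex set in (7) contains $x^*$. Since projection is nonexpansive, Lemma 1 gives $\|x_i[k]-x^*\|\le C\sigma^{k/2}R$.

On $\mathcal B$, inequality (9) gives $\|x_i[k]-x^*\|^r\le2^{r+1}R^r2^A$. By Hölder's inequality and Lemma 4,

$$\mathbb E\big[2^A\mathbf 1_{\mathcal B}\big]\le\tfrac32\Pr(\mathcal B)^{\varepsilon/(1+\varepsilon)}.$$

Together these prove (12). The bounds in (12) are summable in $k$, which gives almost sure convergence. ∎

## 6 Necessity of Growing Sets

### 6.1 A Lower Bound for Every Algorithm

The agents of a set $S$ cannot rule out that everyone else is malicious and is only imitating legitimate behavior. The only evidence against this possibility arrives on $\partial S$. The next lemma measures it.

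**Lemma 6.** Fix an algorithm, a configuration, a set $S$ with $i\in S\subseteq\mathcal L$, and $\delta>0$. There is a second configuration on $\mathcal G$, with legitimate set $S$, that has the following property. For all costs and every attack in the first configuration, there is an attack in the second such that

$$\Pr(\mathcal A)\le2^{k(c(S)+\delta)}\,{\Pr}'(\mathcal A)+C2^{-\gamma k}\tag{13}$$

for every event $\mathcal A$ determined by $x_i[0],\dots,x_i[k]$. Here $\Pr'$ refers to the second configuration, in which the agents of $S$ keep their costs.

*Proof.* For $e\in\partial S$, define

$$Q_e^0(dy)=\frac{P_e(dy)}{1+u_ey}+\big(1-\mathbb E[1/Z_e]\big)\,\mathbb 1_{-1}(dy),$$

where $\mathbb 1_{-1}$ is the unit mass at $-1$. By (8) with $u=0$, this is a probability law. By (8) with $u=1$, we have $\int(1+y)\,Q_e^0(dy)\le1$, so its mean is at most zero.

Choose $\zeta\in(0,1)$ with $(1-\zeta)^{-n^2}\le2^{\delta/2}$, and put $Q_e=(1-\zeta)Q_e^0+\zeta\mathbb 1_{-1}$. This law has negative mean and satisfies

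$$P_e(dy)\le(1-\zeta)^{-1}(1+u_ey)\,Q_e(dy).\tag{14}$$

In the second configuration, the links of $\partial S$ have the laws $Q_e$, and all other links into $S$ keep their laws. Assumption 2 then holds with legitimate set $S$.

The new attack runs the algorithm faithfully at the agents of $\mathcal L\setminus S$, with their original costs. It draws their trust observations privately from the original laws. At the agents of $\mathcal M$, it runs the original attack.

In both configurations, $x_i[0],\dots,x_i[k]$ is the same function of the same independent inputs. These are the real or simulated observations of rounds $0,\dots,k-1$ and the private randomness. Only the laws of the observations on $\partial S$ differ. Let

$$\mathcal C=\Big\{\sum_{e\in\partial S}\Sigma_e[k]\le k\big(c(S)+\delta/2\big)\Big\}.$$

Multiplying (14) over the $k|\partial S|$ observations on $\partial S$ gives $\Pr(\mathcal A\cap\mathcal C)\le2^{k(c(S)+\delta)}\Pr'(\mathcal A)$. By Lemma 3, the complement of $\mathcal C$ is exponentially unlikely under $\Pr$. ∎

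**Theorem 4 (Necessity).** Fix an $r$-stable algorithm, a configuration and $\delta\in(0,1)$. For every $i\in\mathcal L$, all cost functions and every attack,

$$\Pr\Big(\max_{t\le k}\|x_i[t]\|>2^{\delta k}B_i(k)\Big)\le C2^{-\gamma k}.\tag{15}$$

If Assumption 3 holds, then also

$$\Pr\Big(\|x_i[t]-x^*\|\le\tfrac12\|x^*\|\ \text{ for some }t\le(1-\delta)T_i^*\Big)\le C2^{-\gamma T_i^*}.\tag{16}$$

*Proof.* Let $S$ attain the minimum in (2) at time $k$, and let $\mathcal A$ be the event in (15). Apply Lemma 6 with tolerance $\delta/2$. In the second configuration, stability gives $\mathbb E'\|x_i[t]\|^r\le KR_S^r$ for all $t$. By Markov's inequality,

$${\Pr}'(\mathcal A)\le(k+1)K\,2^{-r\delta k-k\,c(S)}.$$

Thus $\Pr(\mathcal A)\le(k+1)K2^{-\delta k/2}+C2^{-\gamma k}$. The second configuration does not depend on the costs, and there are finitely many sets $S$. This proves (15).

For (16), we may assume that $T_i^*$ is large. Let $k=\lfloor(1-\delta)T_i^*\rfloor$, and let $S$ attain the maximum in (3). With $\delta'=\min\{\delta c_{\min}/(2r),1/2\}$, we have

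$$\|x^*\|=R_S\,2^{T_i^*c(S)/r}\ge2^{2\delta'T_i^*}B_i(k)>2\cdot2^{\delta'k}B_i(k).$$

The event in (16) implies $\|x_i[t]\|\ge\|x^*\|/2$ for some $t\le k$. Now apply (15) with tolerance $\delta'$. ∎

The theorem applies even when $\mathcal M$ is empty. The delay is caused by the possibility of an attack, whether or not one occurs.

**Corollary 1 (Maximum Flow Formula).** Fix a configuration satisfying Assumption 3, a nonempty set $F\subset\mathcal L$, and an agent $i\in\mathcal L\setminus F$. Let the costs vary so that $\|x^*\|\to\infty$. Suppose that $R_j$ stays bounded for $j\notin F$, and that $R_j/\|x^*\|$ stays between two positive constants for $j\in F$. Let $\Phi_i$ be the maximum flow from $F$ to $i$ in the legitimate graph with capacities $c_e$. Then

$$T_i^*=\frac{r\log\|x^*\|}{\Phi_i}+O(1).$$

For each $\delta\in(0,1)$, the following hold.

- With probability tending to one, every fixed $r$-stable algorithm has relative error above $1/2$ at agent $i$ until time $(1-\delta)T_i^*$.
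- At time $\lceil(1+\delta)T_i^*\rceil$, the relative error of CTR at agent $i$ tends to zero in the $r$-th mean.

*Proof.* A set $S$ that meets $F$ contributes $O(1)$ to (3). A set that avoids $F$ contributes $r\log\|x^*\|/c(S)+O(1)$. By the max-flow min-cut theorem, the least $c(S)$ among the latter sets is $\Phi_i$. The two conclusions follow from (16) and (12), since $R=O(\|x^*\|)$. ∎

### 6.2 Algorithms That Are Only Required to Converge

Definition 1 asks for a bound that is uniform over attacks and costs. Convergence in the $r$-th mean for each attack separately already imposes a limit of the same kind.

**Proposition 2.** Fix a configuration, a set $S$ with $i\in S\subseteq\mathcal L$, and the costs of the agents in $S$. Suppose that $\limsup_k\mathbb E\|x_i[k]\|^r<\infty$ for each attack in each configuration on $\mathcal G$ with legitimate set $S$. Then, in the original configuration and for every $\delta>0$,

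$$\Pr\big(\|x_i[k]\|>2^{k(c(S)/r+\delta)}\big)\le C2^{-\gamma k}.$$

Here $C$ may depend on the costs in $S$, but not on the other costs or on the attack.

*Proof.* Consider the second configuration of Lemma 6, with tolerance $\delta/2$. We claim that

$$\limsup_k\ \sup_{\text{attacks}}\mathbb E'\|x_i[k]\|^r<\infty.$$

Otherwise there are times $k_1<k_2<\cdots$ and attacks such that the $s$-th attack gives $\mathbb E'\|x_i[k_s]\|^r\ge4^s$. Choosing the $s$-th attack with probability $2^{-s}$ is itself an attack. Its moment at time $k_s$ is at least $2^s$, which contradicts the hypothesis.

Markov's inequality and (13) now finish the proof, as in Theorem 4. ∎

**Remark 1.** Suppose an algorithm is only required to converge under Assumption 3. Then Proposition 2 applies to every strongly connected set $S$, including $S=\{i\}$. On undirected graphs this loses nothing, because replacing $S$ by the component of $i$ in $S$ increases neither $R_S$ nor $c(S)$. On directed graphs the restricted minimum can be larger, and we do not claim that CTR is optimal within this larger class of algorithms.

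### 6.3 Convergence in Every Mean

The delay in Corollary 1 is proportional to $r$. We now ask for one algorithm that works for all $r$.

**Theorem 5 (All Moments).** Fix a configuration satisfying Assumption 3.

(a) Suppose an algorithm converges in the $r$-th mean for every $r\ge1$ whenever Assumption 3 holds. Fix $f_i$, and let the other costs vary so that $\|x^*\|\to\infty$. Then, for every constant $b>0$,

$$\Pr\Big(\big\|x_i\big[\lfloor b\log\|x^*\|\rfloor\big]\big\|\le\|x^*\|^{1/2}\Big)\to1 .$$

(b) Let $\omega:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded, and put $\psi(s)=s\,\omega(s)$. There is one algorithm that is $r$-stable for every $r\ge1$ and, for every $r\ge1$, satisfies

$$\mathbb E\|x_i[k]-x^*\|^r\le CR^r2^{-\gamma k}\qquad\text{for }k\ge2\lceil\psi(\log R)\rceil/c_{\min}.$$

*Proof.* For (a), apply Proposition 2 with $S=\{i\}$. Choose $r$ and $\delta$ so that $c(\{i\})/r+\delta\le1/(2b)$.

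For (b), run CTR with

$$m_j=\lceil\psi(\log R_j)\rceil,\qquad\log\varrho_i[k]=\psi^{-1}(\dim U_i[k]).$$

Since $\omega$ is nondecreasing, $\psi(s+t)\ge\psi(s)+\psi(t)$. The bound $\dim U_i[k]\le m+A$ therefore gives

$$\varrho_i[k]\le R\,2^{\psi^{-1}(A+1)}.$$

Since $\omega$ is unbounded, $\psi^{-1}(a)=o(a)$ as $a\to\infty$. By Lemma 4, the variable $2^{\psi^{-1}(A+1)}$ has finite moments of all orders. This proves stability for every $r$.

For $k\ge2m/c_{\min}$, condition (10) holds with $D=m$ and $\delta=c_{\min}/2$. By Proposition 1, the event $\varrho_i[k]<R$ is then exponentially unlikely. We conclude as in the proof of (12), using the Cauchy–Schwarz inequality on the exceptional event. ∎

## 7 Examples

The values in this section are computed from the formulas above and describe asymptotic rates.

### 7.1 Comparison with Prescribed Radii

Take $q=1/2$, and suppose that $\mathbb E\alpha_e=1/2+E_{\mathcal L}$ on legitimate links. Then $Y_e\in[-1,1]$, and concavity gives

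$$\ln(1+uY_e)\ge\tfrac{1+Y_e}2\ln(1+u)+\tfrac{1-Y_e}2\ln(1-u).$$

For $u=2E_{\mathcal L}$, the mean of the right side is the relative entropy of $\mathrm{Bernoulli}(1/2+E_{\mathcal L})$ with respect to $\mathrm{Bernoulli}(1/2)$. Pinsker's inequality gives $c_e\ln2\ge2E_{\mathcal L}^2$. If the legitimate graph is $\kappa$-edge-connected, it follows that

$$B_i(k)\ge\min\big\{R,\ \exp(2\kappa E_{\mathcal L}^2k/r)\big\}.$$

The growth exponent is thus at least $\kappa$ times the bound in (1).

The gain can be much larger. In the experiments of [1], legitimate observations are uniform on $[0.35,0.75]$, and (1) allows $\theta<0.005/r$. For this law the optimal bet is $u_e=1$, and

$$c_e\ln2=\frac{1.5\ln1.5-0.7\ln0.7}{0.8}-1\approx0.0723 .$$

The optimal exponent is more than $14\kappa$ times the bound in (1).

### 7.2 Average Consensus

Let $\mathcal X=\mathbb R$ and $f_j(x)=(x-a_j)^2/2$. Then $R_j=1+|a_j|$, and $x^*$ is the average of the legitimate values. Set $a_j=a$ on $F$ and $a_j=0$ elsewhere. By Corollary 1, the optimal delay at an agent $i\notin F$ is $(1+o(1))\,r\log a/\Phi_i$ as $a\to\infty$.

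This example also shows that a lower limit on $k$, as in (12), is unavoidable. Suppose some algorithm guaranteed $\mathbb E|x_i[k]-x^*|^r\le\epsilon_kR^r$ whenever Assumption 3 holds, with $\epsilon_k\to0$ independent of the costs. Apply Proposition 2 with $S=\{i\}$. For each large $k$, with probability at least $1/2$, the value $|x_i[k]|$ is below a bound that does not depend on $a$. As $a\to\infty$ we have $x^*/R\to|F|/|\mathcal L|\ge1/n$. Hence $\epsilon_k\ge n^{-r}/2$, a contradiction. No resilient algorithm therefore has a guarantee of the form (5) in the $r$-th mean.

## 8 Conclusion

Growing constraint sets are a necessary feature of trust-based optimization on unbounded domains. Every $r$-stable algorithm obeys the radius (2) up to a subexponential factor, and a local rule based on betting and random linear coding attains it. This determines the optimal delay to first order and the price of convergence in all moments.

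Two questions remain. Our constants use independence of the observations across links, and correlated observations would change the cut capacities. The exact delay on directed graphs for algorithms that may diverge when Assumption 3 fails is also open.
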